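# A Two-Sided Bound for Neural Network Approximation via Transport of Zonotope Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Misiakos et al. (2022) bound the error between two ReLU networks with one hidden layer by a sum of Hausdorff distances between their tropical zonotopes. That sum can exceed the true error by an arbitrarily large factor. In this work we replace it with a two-sided theorem. For networks with $d$ inputs and $N$ hidden neurons in total, we show that the error, normalized by the size of the input, is equivalent to the cost of an optimal transport between zonotope generators, up to a factor $O(N\sqrt d\,\min\{d,\log N\}^6)$. The transport cost is computable in polynomial time. The factor does not depend on the number of outputs, the magnitude of the weights or the separation of the neurons. Its linear growth in $N$ is optimal in every fixed dimension, and no polynomial-time bound achieves a factor $N^{1-\gamma}$ in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$. As an application, we give a compression algorithm whose error is bounded relative to the best possible compression of the given network.

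## 1 Introduction

Tropical geometry describes each output of a ReLU network with one hidden layer by two zonotopes (Zhang et al., 2018). Misiakos et al. (2022) prove that networks with nearby zonotopes compute nearby functions, and use this to compress networks by clustering generators. Fotopoulos et al. (2024) strengthen their theorem by measuring the distance between the zonotopes themselves rather than their vertex sets. Vossos & Maragos (2027) bound the error through a matching of generators. All these estimates go in one direction, so a large bound does not imply a large error.

Several results concern the opposite direction. Uniform closeness of networks does not force closeness of their parameters (Berner et al., 2019). The generating measure of a zonoid depends Hölder continuously on the zonoid, with an exponent of order $1/d$ (Bourgain & Lindenstrauss, 1988; Hug & Schneider, 2002). Pegoraro (2026) uses a related continuity principle for partial transport. Linear comparisons are known between Wasserstein and sliced Wasserstein distances of finitely supported measures (Carrière et al., 2017; Niles-Weed & Shkrob, 2026). Sliced distances, however, test a measure against all Lipschitz ridge functions, whereas one evaluation of a network tests it against a single ReLU.

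**Contributions** We determine how closely the generators of the zonotopes govern the approximation error.

- We prove that the error is bounded above and below by a transport cost between generators. The converse has exponent $1$ and a constant that is linear in the width and polynomial in the dimension.
- We derive a compression algorithm with a guarantee relative to the optimum for each network.
- We show that the dependence on the width is optimal for this cost, and nearly optimal among all efficiently computable bounds.

## 2 Background on Tropical Zonotopes

We write $C$ for absolute constants that may change between occurrences, and $|\cdot|$ for the Euclidean norm. Logarithms have base $2$.

**Networks and zonotopes** Put $\hat x=(x,1)$ for $x\in\mathbb R^d$. A network with neurons $w_i=(a_i,b_i)\in\mathbb R^{d+1}$ has outputs

$$v_j(x)=\sum_i c_{ji}(w_i\cdot\hat x)_+=h_{P_j}(\hat x)-h_{Q_j}(\hat x),\qquad j=1,\dots,m.$$

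Here $h$ denotes the support function. The zonotopes $P_j$ and $Q_j$ are the Minkowski sums of the segments $[0,|c_{ji}|w_i]$ over $c_{ji}>0$ and over $c_{ji}<0$, respectively.

**Approximation error** Let $\mathcal H$ be the Hausdorff distance and $\rho=\sqrt{r^2+1}$. In the form given by Fotopoulos et al. (2024), the theorem of Misiakos et al. (2022) states that for every $r$,

$$\frac1\rho\max_{|x|\le r}\|v(x)-\tilde v(x)\|_1\le\sum_{j=1}^m\Big(\mathcal H(P_j,\tilde P_j)+\mathcal H(Q_j,\tilde Q_j)\Big).\tag{1}$$

The right side does not depend on $r$. The smallest number that can take its place is therefore

$$\mathcal E(v,\tilde v)=\sup_{x\in\mathbb R^d}\frac{\|v(x)-\tilde v(x)\|_1}{|\hat x|}.$$

**Generator measures** The *direction* $[w]$ of a nonzero vector is the line it spans. For unit vectors set $\operatorname{dist}([u],[u'])=\min|u\pm u'|$. In integrals, directions are represented by unit vectors. Let $e=(0,\dots,0,1)$.

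Regard $f=v-\tilde v$ as one network with neurons $w_1,\dots,w_N$ and output weights $c_{ji}$. Define $L_j\in\mathbb R^d$, $\beta_j\in\mathbb R$ and a signed measure $\sigma_j$ by

$$(L_j,\beta_j)=\sum_i c_{ji}w_i,\qquad \sigma_j=\beta_j\delta_{[e]}+\sum_{i:\,w_i\ne0}c_{ji}|w_i|\,\delta_{[w_i]}.$$

Since $2t_+=|t|+t$, we have

$$2f_j(x)=\int|u\cdot\hat x|\,d\sigma_j(u)+L_j\cdot x.\tag{2}$$

**Transport cost** A function $\varphi$ on directions is *admissible* if it is $1$-Lipschitz and $|\varphi|\le1$. The Kantorovich–Rubinstein norm $\|\sigma\|_{KR}$ is the maximum of $\int\varphi\,d\sigma$ over admissible $\varphi$. By linear programming duality, it is the least cost of cancelling $\sigma$ when moving unit mass costs the distance travelled and creating or deleting unit mass costs $1$. We set

$$\mathcal T(v,\tilde v)=\frac12\sum_{j=1}^m\big(\|\sigma_j\|_{KR}+|L_j|\big).$$

Computing $\mathcal T$ requires $m$ minimum-cost flows on at most $N+2$ nodes.

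## 3 Two-Sided Approximation of Neural Networks

We begin by removing the loss that comes from treating positive and negative zonotopes separately. Write $Z^\downarrow=\{z-te:z\in Z,\ t\ge0\}$, which depends only on the upper envelope of $Z$, and define

$$\mathcal D(v,\tilde v)=\sum_{j=1}^m\mathcal H\big((P_j\oplus\tilde Q_j)^\downarrow,(\tilde P_j\oplus Q_j)^\downarrow\big).$$

The use of upper envelopes is suggested in Remark 2 of Misiakos et al. (2022). The next statement is a direct application of the classical support function formula for $\mathcal H$.

**Proposition 1.** *We have $\mathcal E\le\mathcal D$, with equality when $m=1$. Moreover, $\mathcal D$ is at most the right side of (1), and $\mathcal D\le\mathcal T$.*

**Example 1.** *Let $v(x)=(x+\eta)_+-x_+$ with $0<\eta\le1$, and let $\tilde v=0$. The right side of (1) is at least $2$, while $\mathcal E=\eta$ and $\mathcal T\le2\eta$. Thus (1) has no converse, even for two neurons.*

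The main difficulty is to bound $\mathcal T$ by $\mathcal E$. By (2), evaluating the networks integrates $\sigma_j$ against functions of the form $|z\cdot u|$. We therefore need to build admissible functions from these with small total weight. Put

$$\Lambda(n,d)=n\sqrt d\,\min\{d,\log n\}^6.$$

**Proposition 2.** *Let $X$ be a set of at most $n$ directions in $\mathbb R^{d+1}$, where $n\ge2$. There are finitely many signed measures $\nu_a$ on the unit sphere, with $\sum_a\|\nu_a\|_{TV}\le C\Lambda(n,d)$, such that every admissible $\varphi$ has coefficients $t_a\in[-1,1]$ satisfying*

$$\varphi([u])=\sum_a t_a\int|z\cdot u|\,d\nu_a(z)\qquad\text{for all }[u]\in X,\ |u|=1.$$

The directions may be arbitrarily close to each other. The measures do not depend on $\varphi$, which allows us to treat all outputs at once. This gives our main result.

**Theorem 1.** *Let $v,\tilde v:\mathbb R^d\to\mathbb R^m$ be ReLU networks with one hidden layer and $N\ge2$ hidden neurons in total. Then*

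$$\mathcal E(v,\tilde v)\le\mathcal D(v,\tilde v)\le\mathcal T(v,\tilde v)\le C\,N\sqrt d\,\min\{d,\log N\}^6\;\mathcal E(v,\tilde v).$$

**Corollary 1.** *Let $Z=\bigoplus_i[-g_i,g_i]$ and $\tilde Z=\bigoplus_i[-\tilde g_i,\tilde g_i]$ be zonotopes in $\mathbb R^{d+1}$ with $N\ge2$ nonzero generators in total. Put $\mu=\sum_i|g_i|\delta_{[g_i]}$ and define $\tilde\mu$ likewise. Then*

$$\mathcal H(Z,\tilde Z)\le\|\mu-\tilde\mu\|_{KR}\le C\Lambda(N,d)\,\mathcal H(Z,\tilde Z).$$

**Remark 1.** Like (1), Theorem 1 concerns all radii at once. For networks without biases, the error on a ball of radius $r$ equals $r\mathcal E$, so the converse holds on every single ball. With biases, a neuron may vanish on a given ball, and no converse with the same $\mathcal T$ is possible there.

**Remark 2.** The proof of $\mathcal E\le\mathcal T\le C\Lambda\mathcal E$ uses only the representation (2). It remains valid when affine maps are added to the networks and absorbed into $L_j$ and $\beta_j$.

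## 4 A Neural Network Compression Algorithm

**Compression problem** Let $v$ have $n\ge2$ neurons and let $K\le n$. We seek a network consisting of $K$ neurons and an affine skip connection. Denote by $\mathrm{OPT}_K(v)$ the infimum of $\mathcal E(v,\tilde v)$ over all such networks, with arbitrary weights. By Theorem 1, every accurate compression yields a cheap transport of the generators of $v$ to $K$ directions and $[e]$. It is therefore enough to search for such a transport.

**Clustering on a tree** Let $\sigma_j,L_j$ be the data of $v$ alone. Let $X$ consist of the directions of $v$, the direction $[e]$, and a point $*$ of mass zero at distance $1$ from all directions. Mass sent to $*$ is deleted.

We use tree embeddings, a standard tool for $K$-median and transport problems. Fakcharoenphol et al. (2004) sample, in polynomial time, a rooted tree with the following properties. Its leaves are the points of $X$, all at the same depth, and edge lengths halve from each level to the next. Tree distances dominate the original distances and exceed them by a factor $O(\log|X|)$ in expectation. For an edge $t$, let $\ell_t$ be its length and $X_t$ the set of leaves below it.

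---

**Algorithm 1:** Generator Transport Compression

1. Sample the tree and give each edge $t$ the weight $\ell_t\sum_j|\sigma_j(X_t)|$.
2. For $S\subseteq X$ put $S^+=S\cup\{[e],*\}$, and let $\omega(S)$ be the total weight of the edges with $X_t\cap S^+=\emptyset$. Minimize $\omega(S)$ over $|S|\le K$ by dynamic programming on the tree.
3. At each node whose subtree meets $S^+$, designate one member of $S^+$ in that subtree. Assign each leaf to the member designated at its lowest such ancestor, counting the leaf itself. Let $I_u$ be the set assigned to $u$.
4. Return $\tilde v_j(x)=\frac12L_j\cdot x+\frac12\sum_{u\in S^+\setminus\{*\}}\sigma_j(I_u)\,|u\cdot\hat x|$.

---

Since $|t|=2t_+-t$ and $|e\cdot\hat x|=1$, the output consists of at most $K$ neurons and an affine map.

**Proposition 3.** *Algorithm 1 runs in polynomial time and satisfies*

$$\mathbb E\,\mathcal E(v,\tilde v)\le C\log n\cdot\Lambda(n,d)\cdot\mathrm{OPT}_K(v).$$

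## 5 Lower Bounds

**Optimality for the transport cost** In fixed dimension, Theorem 1 gives $\mathcal T=O(N)\,\mathcal E$. This order is exact.

**Proposition 4.** *For every $d\ge1$ and every positive multiple $N$ of $3$, there are single-output networks with $N$ neurons in total and $\mathcal T\ge N\mathcal E/12>0$.*

**Optimality among computable bounds** Froese et al. (2026) show that the signed maximum of a network is hard to approximate within any factor. Theorem 1 shows that the absolute error behaves differently. Nevertheless, its factor cannot be made substantially sublinear by choosing another formula.

**Proposition 5.** *Fix $0<\gamma<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm computes a number in $[\mathcal E,N^{1-\gamma}\mathcal E]$ for all pairs of single-output networks with rational weights and $d\le N^\gamma$.*

On the same instances, Theorem 1 gives the factor $O(N^{1+\gamma/2}\log^6N)$. Both exponents tend to $1$ as $\gamma\to0$.

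## 6 Conclusions and Future Work

We showed that the error between two shallow ReLU networks and the cost of transporting their generators determine each other up to a factor of optimal order in the width. We have not determined the optimal dependence on $d$. In particular, we do not know whether $\mathcal T\le CN\mathcal E$ always holds. Extensions to deeper networks and an experimental study of Algorithm 1 are left for future work.

## A Proofs for the Section "Two-Sided Approximation of Neural Networks"

### A.1 Proof of Proposition 1

*Proof.* Two closed convex sets are within Hausdorff distance $t$ exactly when each support function is at most the other plus $t|\cdot|$. The support function of $Z^\downarrow$ equals $h_Z(z)$ for $z_{d+1}\ge0$ and is infinite otherwise. Also,

$$f_j(x)=h_{P_j\oplus\tilde Q_j}(\hat x)-h_{\tilde P_j\oplus Q_j}(\hat x).$$

The vectors $\hat x/|\hat x|$ are dense in the closed upper hemisphere, so the $j$-th term of $\mathcal D$ equals $\sup_x|f_j(x)|/|\hat x|$. This proves the first claim. The comparison with (1) follows from the triangle inequality for support functions. Finally, $[u]\mapsto|u\cdot z|$ is admissible when $|z|=1$, so (2) gives $\mathcal D\le\mathcal T$. $\square$

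### A.2 Proof of Proposition 2

We first work in $\mathbb R^q$ with $q\ge3$ odd. Lemma 1 represents one localized function, Lemma 2 represents a partition of unity at one scale, and Lemma 3 combines the scales. We then pass to directions and reduce the dimension.

**Ridge representations** A *representation of $G$ over a ball $B$* is an identity

$$G(y)=\int|\theta\cdot y-t|\,d\nu(\theta,t)\qquad\text{for all }y\in\mathbb R^q,$$

where $|\theta|=1$ and each hyperplane $\{\theta\cdot y=t\}$ meets $B$. Its *cost* is $\|\nu\|_{TV}$. Replacing $G$ by $G(\cdot/s)$ dilates the ball by $s$ and divides the cost by $s$.

Normalize the Fourier transform by $G(y)=\int\widehat G(\xi)e^{i\xi\cdot y}d\xi$, and set

$$\|G\|_A=\int|\widehat G(\xi)|\,(1+|\xi|/q)^2\,d\xi.$$

This norm is translation invariant and submultiplicative. By Cauchy–Schwarz and Plancherel,

$$\|g*h\|_A\le2\,\|g\|_2\,\|(1-q^{-2}\Delta)h\|_2.\tag{3}$$

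The first lemma combines the second Fourier moment used by Klusowski & Barron (2018) with Radon inversion, as in Ongie et al. (2020).

**Lemma 1.** *A smooth real function $G$ supported in a ball $B$ of radius $R$ has a representation over $B$ of cost at most $Rq^2\|G\|_A$.*

*Proof.* Center $B$ at the origin. Since $q-1$ is even, polar coordinates give

$$G(y)=\int_{S^{q-1}}g_\theta(\theta\cdot y)\,d\theta,\qquad g_\theta(t)=\frac12\int_{\mathbb R}\widehat G(\omega\theta)\,\omega^{q-1}e^{i\omega t}\,d\omega.$$

By the Fourier slice theorem, $g_\theta$ is a real multiple of the $(q-1)$-st derivative of $t\mapsto\int_{\theta\cdot y=t}G$. It is therefore supported in $[-R,R]$, and

$$g_\theta(\tau)=\frac12\int_{-R}^R|\tau-t|\,g_\theta''(t)\,dt.$$

The resulting cost is at most $R\int\|g_\theta''\|_\infty\,d\theta\le R\int|\widehat G(\xi)||\xi|^2d\xi$. $\square$

**A smoothing kernel** Let $b$ be the function $\exp(-1/(1-t^2))$ on $(-1,1)$, extended by zero and normalized in $L^2$. It satisfies the standard bound $\|b^{(k)}\|_\infty\le(Ck)^{2k}$ for $k\ge1$. Define

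$$\kappa(y)=\prod_{i=1}^q q^{1/4}\,b(\sqrt q\,y_i).$$

Then $\kappa$ is even and supported in the unit ball, with $\|\kappa\|_2=1$ and $\|\Delta\kappa\|_2\le Cq^2$. Since $\|\nabla\kappa\|_2^2\le\|\Delta\kappa\|_2$, we also have $\|\Delta(\kappa^2)\|_1\le Cq^2$.

We write $M$ for quantities that depend only on $q$ and are at most $q^{Cq}$. All derivatives of $\kappa$ of order at most $q+3$ have $L^2$ norm at most $M$.

The next lemma bounds a total cost by the rank of a projection. The idea of estimating through rank is borrowed from the theory of Hankel operators (Peller, 2003) and from Vybíral (2020).

**Lemma 2.** *There is a power of two $\varepsilon\in[q^{-Cq},1/2]$, depending only on $q$, with the following property. Let $S\subset\mathbb R^q$ be finite. Let $F_a\ge0$ be finitely many measurable functions with $\sum_aF_a\le1$, where $F_a$ vanishes outside $B(p_a,6)$. Put $\psi_a=F_a*\kappa^2$. Then there are bounded functions $G_a$ such that:*

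1. *$G_a(y)=\psi_a(y)$ whenever $\operatorname{dist}(y,S)\le\varepsilon$ or $|y-p_a|\ge5q$;*
2. *the $G_a$ have representations over $B(p_a,6q)$ of total cost at most $Cq^4|S|$.*

*Proof.* **Projection.** Put $k_y=\kappa(\cdot-y)\in L^2(\mathbb R^q)$ and view $F_a$ as a multiplication operator. Then $\psi_a(y)=\langle k_y,F_ak_y\rangle$. Let $\Pi$ be the orthogonal projection onto the span of $k_x,\partial_1k_x,\dots,\partial_qk_x$ for $x\in S$, and set

$$\tilde\psi_a(y)=\langle\Pi k_y,F_a\Pi k_y\rangle.$$

The functions $\psi_a$ and $\tilde\psi_a$ have the same values and gradients on $S$.

The operator $\Pi F_a\Pi$ is positive semidefinite and has finite rank. If its nonzero eigenvalues are $\lambda_l$, with real orthonormal eigenvectors $g_l$, then $\tilde\psi_a=\sum_l\lambda_l(g_l*\kappa)^2$. By (3), $\|g_l*\kappa\|_A\le C$. Since $\sum_aF_a\le1$, we obtain

$$\sum_a\|\tilde\psi_a\|_A\le C\sum_a\operatorname{tr}(\Pi F_a\Pi)\le C\operatorname{tr}\Pi\le C(q+1)|S|.\tag{4}$$

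**Localization.** Consider the de la Vallée Poussin window

$$W=\frac{\mathbf 1_{B(0,q)}}{\operatorname{vol}B(0,q)}*\mathbf 1_{B(0,q+8)}*\kappa^2.$$

It equals $1$ on $B(0,7)$ and vanishes for $|y|\ge5q$. Its derivatives of order at most $q+3$ are bounded by $M$. By (3) and Young's inequality,

$$\|W\|_A\le C(1+8/q)^{q/2}\le C.$$

Put $W_a=W(\cdot-p_a)$, so that $W_a\psi_a=\psi_a$. By Lemma 1 and (4), the functions $W_a\tilde\psi_a$ have representations over $B(p_a,5q)$ of total cost at most $Cq^4|S|$.

**Correction near $S$.** Let $U_a=W_a(\psi_a-\tilde\psi_a)$. For any $g,g'\in L^2$ we have $\sum_a|\langle g,F_ag'\rangle|\le\|g\|_2\|g'\|_2$. The product rule therefore gives

$$\sum_a|\partial^\alpha U_a(y)|\le M\qquad(y\in\mathbb R^q,\ |\alpha|\le q+3).\tag{5}$$

Let $\chi$ be the $q$-fold tensor power of $\mathbf 1_{[-1/2,1/2]}*\big(2b(2\cdot)^2\big)$. It is supported in $[-1,1]^q$, its integer translates sum to $1$, and its derivatives of order at most $q+3$ are bounded by $M$. Let $I$ be the set of $c\in\mathbb Z^q$ with $\|c-x/\varepsilon\|_\infty\le2$ for some $x\in S$. Then $|I|\le5^q|S|$. Define

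$$G_a(y)=W_a(y)\tilde\psi_a(y)+\sum_{c\in I}U_a(y)\,\chi(y/\varepsilon-c).$$

The cutoffs sum to $1$ within distance $\varepsilon$ of $S$, and both $G_a$ and $\psi_a$ vanish for $|y-p_a|\ge5q$. This proves the first assertion.

To bound the cost of the corrections, put $H_{a,c}(t)=U_a(\varepsilon(c+t))\chi(t)$. We claim that

$$\sum_a|\partial^\alpha H_{a,c}(t)|\le M\varepsilon^2\qquad(|\alpha|\le q+3).$$

Terms with at least two derivatives on $U_a$ receive the factor $\varepsilon^2$ from the chain rule. For the other terms, note that on the support of $\chi$ the point $\varepsilon(c+t)$ lies within $3\sqrt q\,\varepsilon$ of a point of $S$, where every $U_a$ and its gradient vanish. Taylor's formula with integral remainder and (5) then supply the same factor.

Since $(1+|\xi|^2)^{-(q+1)/2}$ is integrable, with integral at most $C$, it follows that

$$\sum_a\|H_{a,c}\|_A\le C\sum_a\big\|(1-\Delta)^{(q+3)/2}H_{a,c}\big\|_1\le M\varepsilon^2.$$

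Apply Lemma 1 to each $H_{a,c}$, dilate by $\varepsilon$, and sum over $a$ and $c$. The total cost is at most $M\varepsilon|S|$, with $M$ independent of $\varepsilon$. We choose $\varepsilon$ so that $M\varepsilon\le1$. A nonzero correction is represented over a ball of radius $\sqrt q\,\varepsilon$ that meets $B(p_a,5q)$, and such a ball lies in $B(p_a,6q)$. $\square$

Write $\langle y\rangle=\sqrt{1+|y|^2}$. Call $\phi:\mathbb R^q\to\mathbb R$ *tame* if

$$|\phi(y)|\le\frac1{\langle y\rangle},\qquad|\phi(y)-\phi(y')|\le\frac{6|y-y'|}{\langle y\rangle}\quad\text{whenever }|y-y'|\le1.$$

**Lemma 3.** *Let $Y\subset\mathbb R^q$ have at most $n$ points. There are finitely many bounded functions $\Gamma_a(y)=\int_{S^q}|z\cdot(y,1)|\,d\nu_a(z)$, with $\sum_a\|\nu_a\|_{TV}\le Cnq^5\log q$, such that every tame function agrees on $Y$ with $\sum_at_a\Gamma_a$ for some $t_a\in[-1,1]$.*

*Proof.* **Decomposition.** We use nested nets, as in Har-Peled & Mendel (2006). All scales $s$ are powers of two. Let $s_0$ be the largest scale with $6qs_0\le1$, and let $L$ be the smallest power of two exceeding $22q$. Starting at $s=Ls_0$ and descending, choose maximal $s$-separated sets $Y_s\subseteq Y$, each containing the previous one. Let $\pi_s$ be the nearest point map to $Y_s$, with ties broken by a fixed order.

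Take independent random vectors $\zeta_s$ with density $\kappa^2$, and define

$$Z_s=\sum_{s'\le s}s'\zeta_{s'},\qquad V_s(y)=\pi_s(y+Z_s).$$

Since $|Z_s|\le2s$, we have $|V_s(y)-y|\le5s$ for $y\in Y$. Thus $|V_s(y)-V_{2s}(y)|\le15s$, and $V_s(y)=y$ for all small $s$. Consequently,

$$\phi(y)=\mathbb E\,\phi(V_{s_0}(y))+\sum_{s<s_0}\mathbb E\big[\phi(V_s(y))-\phi(V_{2s}(y))\big],\qquad y\in Y.\tag{6}$$

This writes $\phi$ on $Y$ as a finite combination of functions $\psi_a$ that do not depend on $\phi$. They are of two kinds.

- For $a=(s_0,p)$ with $p\in Y_{s_0}$, let $\psi_a(y)=\Pr[V_{s_0}(y)=p]$. The coefficient $\phi(p)$ is bounded in absolute value by $h_a=1/\langle p\rangle$.
- For $a=(s,p,p')$ with $s<s_0$, $p\in Y_s$, $p'\in Y_{2s}$ and $0<|p-p'|\le15s$, let $\psi_a(y)=\Pr[V_s(y)=p,\ V_{2s}(y)=p']$. The coefficient $\phi(p)-\phi(p')$ is bounded in absolute value by $h_a=90s/\langle p\rangle$.

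In both cases we call $p$ the center of $a$.

**One scale.** For an index of scale $s$, define

$$F_a(z)=\mathbf 1_{\{|z-p|\le6s\}}\Pr\big[\pi_s(z+Z_{s/2})=p,\ \pi_{2s}(z+Z_{s/2}+2s\zeta_{2s})=p'\big],$$

omitting the second condition when $s=s_0$. At each scale, $\sum_aF_a\le1$. For $y\in Y$ we have $\psi_a(y)=\mathbb E F_a(y+s\zeta_s)$, because $V_s(y)=p$ implies $|y+s\zeta_s-p|\le6s$.

Let $S_s$ consist of the points of $Y_{\varepsilon s}$ within $(5q+1)s$ of a center of scale $s$. Apply Lemma 2, dilated by $s$, with this set. If $y\in Y$ is within $5qs$ of such a center, then it is within $\varepsilon s$ of $S_s$. Hence $G_a=\psi_a$ on all of $Y$. The total cost at scale $s$ is at most $Cq^4|S_s|/s$.

Every hyperplane used for $G_a$ meets $B(p,1)$, so its vector $(\theta,-t)$ has norm at most $2\langle p\rangle$. Set $\Gamma_a=h_aG_a$ and normalize these vectors. Then (6) gives the required expansion, with

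$$\sum_a\|\nu_a\|_{TV}\le Cq^4\Big(\frac n{s_0}+\sum_{s<s_0}|S_s|\Big).\tag{7}$$

**Counting.** Let $s<s_0$ and $x\in S_s$. There are two distinct points $p,p'\in Y_s$ within $(5q+16)s\le11qs$ of $x$. So $x$ has a neighbor $x'\ne x$ in $Y_{\varepsilon s}$ within $11qs$.

The set $Y_{Ls}$ has separation greater than $22qs$. If $x\in Y_{Ls}$, then $x'\notin Y_{Ls}$, and different such points $x$ have different neighbors. Therefore

$$|S_s|\le2\,|Y_{\varepsilon s}\setminus Y_{Ls}|.$$

Because the nets are nested, each point lies in $Y_{\varepsilon s}\setminus Y_{Ls}$ for at most $\log(L/\varepsilon)\le Cq\log q$ scales. Inserting this and $1/s_0\le12q$ in (7) proves the lemma. $\square$

*Proof of Proposition 2.* **Homogeneous functions.** Fix at most $n$ nonzero vectors in $\mathbb R^{q+1}$. Let $\Phi$ be $1$-Lipschitz on $\mathbb R^{q+1}$, with $\Phi(tw)=|t|\Phi(w)$ for all real $t$.

For a coordinate $k$, write $w=(w',w_k)$ and put $\phi(y)=\Phi(y,1)/\langle y\rangle^2$. Then $|\phi(y)|\le1/\langle y\rangle$, and the local Lipschitz constant of $\phi$ at $y$ is at most $3/\langle y\rangle^2$. Within distance $1$ of $y$ we have $\langle\cdot\rangle\ge\langle y\rangle/2$, so $\phi$ is tame.

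Apply Lemma 3 to the points $w'/w_k$ arising from the given vectors with $w_k\ne0$. Multiplying the expansion by $|w_k|$ yields

$$\frac{w_k^2}{|w|^2}\,\Phi(w)=\sum_at_a\int|z\cdot w|\,d\nu_a(z).$$

This also holds when $w_k=0$, since each integral then equals $\lim_{\eta\to0}|\eta|\Gamma_a(w'/\eta)=0$. Summing over the $q+1$ coordinates represents $\Phi$ at all the given vectors. The coefficients lie in $[-1,1]$, the measures do not depend on $\Phi$, and their total variations sum to at most $Cnq^6\log q$.

**Dimension reduction.** We choose $q$ and a linear map $J:\mathbb R^{d+1}\to\mathbb R^{q+1}$ such that $|Jw|\ge|w|$ on the span of any two directions of $X$. Let $C_0$ be a large constant.

If $d\le C_0\log n$, take the smallest odd $q\ge\max\{d,3\}$ and an isometric inclusion $J$.

Otherwise we use a Johnson–Lindenstrauss map. Let $q$ be the largest odd integer not exceeding $C_0\log n$, and let $J$ be $2/\sqrt{q+1}$ times a standard Gaussian matrix. The singular values of a $k\times l$ standard Gaussian matrix with $k\ge l$ lie within $\sqrt l+t$ of $\sqrt k$, except with probability at most $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=\sqrt{q+1}/4$ and a union bound over the at most $n^2$ spans and the transpose of the full matrix. This gives a suitable $J$ with $\|J\|\le C\sqrt{d/q}$.

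In both cases,

$$\|J\|\,nq^6\log q\le C\Lambda(n,d).\tag{8}$$

**Conclusion.** Given an admissible $\varphi$, define $\Phi(tJu)=|t|\varphi([u])/2$ for unit vectors $u$ with $[u]\in X$. For $t\ge t'\ge0$, the identity $|tu-t'u'|^2=(t-t')^2+tt'|u-u'|^2$ gives

$$|t\varphi([u])-t'\varphi([u'])|\le(t-t')+t'|u-u'|\le2\,|J(tu-t'u')|.$$

So $\Phi$ is well defined and $1$-Lipschitz on a union of lines through the origin. Its extension $w\mapsto\inf_{w_0}\big(\Phi(w_0)+|w-w_0|\big)$, with $w_0$ ranging over these lines, is $1$-Lipschitz, even and positively homogeneous. The first step, applied to the vectors $Ju$, gives

$$\varphi([u])=2\sum_at_a\int|J^Tz\cdot u|\,d\nu_a(z).$$

Normalizing the nonzero vectors $J^Tz$ and using (8) completes the proof. $\square$

### A.3 Proof of Theorem 1 and Corollary 1

*Proof.* By Proposition 1, only the last inequality of the theorem remains. Put $g_j(z)=\int|u\cdot z|\,d\sigma_j(u)$. By (2), homogeneity and continuity,

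$$\sum_j|g_j(z)+L_j\cdot z'|\le2\mathcal E|z|\qquad\text{for }z=(z',z_{d+1}),\ z_{d+1}\ge0.$$

Each $g_j$ is even. Applying the inequality at $\pm(z',0)$ gives $\sum_j|L_j\cdot z'|\le2\mathcal E|z'|$. Averaging over a standard Gaussian $z'$ yields $\sum_j|L_j|\le C\sqrt d\,\mathcal E$. The two inequalities together also give $\sum_j|g_j(z)|\le4\mathcal E|z|$, first on the upper half-space and then, by evenness, everywhere.

Apply Proposition 2 to the at most $N+1$ directions that support the measures $\sigma_j$. For every admissible $\varphi$,

$$\int\varphi\,d\sigma_j=\sum_at_a\int g_j\,d\nu_a\le\sum_a\int|g_j|\,d|\nu_a|.$$

The right side does not depend on $\varphi$. Summing over $j$ gives

$$\sum_j\|\sigma_j\|_{KR}\le4\mathcal E\sum_a\|\nu_a\|_{TV}\le C\Lambda(N,d)\,\mathcal E,$$

which proves the theorem. For the corollary, take $\sigma=\mu-\tilde\mu$. Then $g=h_Z-h_{\tilde Z}$ and $\max_{|z|=1}|g(z)|=\mathcal H(Z,\tilde Z)$. The lower bound follows from admissibility of $|u\cdot z|$, and the upper bound from the same use of Proposition 2. $\square$

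## B Proofs for the Section "A Neural Network Compression Algorithm"

### B.1 Proof of Proposition 3

*Proof.* The dynamic program stores, for each node and each $k\le K$, the least uncovered weight below that node when $k$ of its leaves are chosen. It therefore runs in polynomial time.

**Error of the output.** Consider a maximal subtree that avoids $S^+$, hanging from an edge $t$. All its leaves are assigned to the same member of $S^+$. Move their signed masses upward through $t$, and then down to that member along a path of length at most $2\ell_t$. Summed over all such subtrees and all outputs, these flows cost at most $3\omega(S)$.

For $|z|=1$, the function $|u\cdot z|$, extended by zero at $*$, is $1$-Lipschitz on $X$ and hence for the tree metric. By (2), we obtain $\mathcal E(v,\tilde v)\le\frac32\omega(S)$.

**Comparison with the optimum.** Let $v^\circ$ be any competitor, with measures $\sigma_j^\circ$ and a set $S^\circ$ of at most $K$ neuron directions. Replace each member of $S^\circ$ by a nearest point of $X$, obtaining a set $S'$. Then $\operatorname{dist}(u,S')\le2\operatorname{dist}(u,S^\circ)$ for $u\in X$.

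Let $\varphi$ be $1$-Lipschitz on $X$ and zero on $(S')^+$. It is bounded by $1$, and its extension by zero to $S^\circ$ is $2$-Lipschitz. Since $\sigma_j^\circ$ is supported on $S^\circ\cup\{[e]\}$,

$$\int\varphi\,d\sigma_j=\int\varphi\,d(\sigma_j-\sigma_j^\circ)\le2\|\sigma_j-\sigma_j^\circ\|_{KR}.$$

By linear programming duality, there are flows on $X$ with divergence $\sigma_j$ outside $(S')^+$ and total cost at most $4\mathcal T(v,v^\circ)$. These flows do not depend on the tree. Routing them along it increases their cost by a factor at most $C\log n$ in expectation.

The $j$-th routed flow carries at least $|\sigma_j(X_t)|$ across every edge with $X_t\cap(S')^+=\emptyset$. Hence

$$\mathbb E\,\omega(S)\le\mathbb E\,\omega(S')\le C\log n\cdot\mathcal T(v,v^\circ).$$

Now apply Theorem 1 and Remark 2 with $N\le2n$, and take the infimum over $v^\circ$. $\square$

## C Proofs for the Section "Lower Bounds"

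Both proofs use the following networks. Given affine forms $\ell_1,\dots,\ell_n$ and $\eta>0$, set

$$v=\sum_k\big[(\ell_k+\eta)_++(\ell_k-\eta)_+\big],\qquad\tilde v=2\sum_k(\ell_k)_+.\tag{9}$$

They have $N=3n$ neurons in total, and $v-\tilde v=\sum_k(\eta-|\ell_k|)_+$.

### C.1 Proof of Proposition 4

*Proof.* Take $\ell_k(x)=x_1-k/n$ and $\eta=1/(2n)$. At most one term of $v-\tilde v$ is nonzero at any point, so $0<\mathcal E\le\eta$. Also $L_1=0$ and $\beta_1=0$.

Let $\varphi$ be the distance to the directions of $\tilde v$, truncated at $1$. For $t,t'\in[0,3/2]$, the directions of $(1,-t)$ and $(1,-t')$ are at distance at least $|t-t'|/4$. Each of the $2n$ neurons of $v$ therefore has mass at least $1$ at a direction where $\varphi\ge\eta/4$. It follows that $\mathcal T\ge n\eta/4\ge N\mathcal E/12$. $\square$

### C.2 Proof of Proposition 5

*Proof.* For every $\gamma'>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $g$ vertices within $g^{1-\gamma'}$ (Zuckerman, 2007). We reduce from this problem. The amplification by random linear combinations follows the approach to maximum satisfiable linear systems in Feige & Reichman (2006).

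**Equations.** Let the graph have $d\ge1$ edges. Orient them and introduce one variable $x_i$ per edge. A vertex is *satisfied* if $d\,x_i=1$ on its outgoing edges and $d\,x_i=-1$ on its incoming edges. The satisfied vertices always form an independent set. Conversely, every independent set is satisfied by some $x$ with $|x|\le1$.

Fix $k=\lceil12/\gamma\rceil$ and put $n=g^k$, so that $d\le g^2\le n^\gamma$. For each $k$-tuple $\tau$ of vertices, collect their equations into an integer system $A_\tau\hat x=0$. Set $\ell_\tau(x)=\lambda_\tau^TA_\tau\hat x$, where the entries of the vectors $\lambda_\tau$ are independent and uniform in $\{1,\dots,R\}$, with $R=10(d+1)n^{d+1}$.

**Accidental solutions.** Call $\tau$ *accidental at $x$* if $\ell_\tau(x)=0$ but $A_\tau\hat x\ne0$. Fix a list of $d+1$ distinct tuples. Starting from $\mathbb R^{d+1}$, intersect successively with the kernels of their forms $\lambda_\tau^TA_\tau$. Whenever $A_\tau$ is nonzero on the current subspace, the dimension fails to drop with conditional probability at most $1/R$.

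If all tuples of the list are accidental at one $x$, then $\hat x$ lies in every subspace, and each $A_\tau$ is nonzero on the current one. Since $\hat x\ne0$, at least one of the $d+1$ drops must fail. A union bound over the lists shows that, with probability at least $0.9$, no $x$ has more than $d$ accidental tuples. In that event no $x$ solves more than $\alpha^k+d$ of the equations $\ell_\tau=0$. Some point of the unit ball always solves at least $\alpha^k$ of them.

**Networks.** Let $D\ge1$ be an integer bounding the absolute values of all minors of the coefficient matrix of the forms $\ell_\tau$. Hadamard's inequality provides such a $D$ of polynomial bit length. By Cramer's rule, any unsolvable subsystem contains at most $d+1$ forms of which an integer combination, with coefficients bounded by $D$, is a nonzero integer constant.

Take $\eta=1/((d+1)D)$. Then, for every $x$, the forms with $|\ell_\tau(x)|<\eta$ have a common zero. The networks (9) consequently satisfy

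$$\eta\alpha^k/\sqrt2\le\mathcal E\le\eta(\alpha^k+d).$$

Given $E'\in[\mathcal E,(3n)^{1-\gamma}\mathcal E]$, the number $(\sqrt2E'/\eta)^{1/k}$ lies between $\alpha$ and

$$\alpha\,g^{1-\gamma}(9g^2)^{1/k}\le\alpha\,g^{1-\gamma/2}.$$

The reduction takes randomized polynomial time, so a polynomial-time algorithm for $E'$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
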